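# Nonparametric Empirical Bayes Estimation of a Distribution Function with respect to an Unknown Species Sampling Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes estimation of a distribution function under integrated squared error is studied when the sample sizes vary and the prior is an arbitrary unknown species sampling prior. This class contains every Dirichlet process. A procedure that is asymptotically optimal for the whole class exists if and only if the sample sizes are unbounded, and the convergence can then be made uniform in the prior.

When the $n$ past samples are larger than the present one, the minimax regret, maximized over the sample sizes, has exact order $(\log n)^{-3}$. When they are at least as large as the present size $m$, and $m$ is large, the minimax regret has order $1/m$ for $\log n\le cm^{1/3}$ and is $O(m^{-3/2}\log m)$ for $\log n\ge Cm^{1/3}$.

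## 1. Introduction

Let $P_1,P_2,\dots$ be independent random probability measures on $\mathbf R$ with common law $\Pi$ and distribution functions $F_1,F_2,\dots$. The $i$-th component supplies a sample $\underline X_i$ of size $k_i\ge1$ from $P_i$. The sizes form a given sequence. At stage $n+1$ we estimate $F_{n+1}$ from $\underline X_1,\dots,\underline X_{n+1}$ under the loss

$$\|H-F_{n+1}\|^2=\int (H(t)-F_{n+1}(t))^2\,dW(t),$$

where the finite weight measure $W$ is normalized to have mass one.

We assume only that $\Pi$ is a *species sampling prior* (Pitman, 1996), that is, the law of

$$P=\sum_{j\ge1}w_j\delta_{Z_j}+w_0G. \tag{1.1}$$

Here $w=(w_0,w_1,\dots)$ is a random probability vector, and the $Z_j$ are i.i.d. from $G$ and independent of $w$. Both $G$ and the law of $w$ are arbitrary and unknown, and $G$ may have atoms. Denote this class by $\mathcal S$. It contains every Dirichlet process $D(\alpha)$ (Ferguson, 1973; Sethuraman, 1994), as well as the Pitman–Yor processes and the homogeneous normalized random measures.

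Write $m=k_{n+1}$. Let $\tilde F=E[F_{n+1}\mid\underline X_{n+1}]$ be the Bayes estimate and $R^m(\Pi)$ its risk. The regret of $H$ and the minimax regret are

$$\Delta_n(H,\Pi)=E\|H-F_{n+1}\|^2-R^m(\Pi)=E\|H-\tilde F\|^2,\qquad r_n=\inf_H\sup_{\Pi\in\mathcal S}\Delta_n(H,\Pi). \tag{1.2}$$

The empirical distribution function has risk at most $1/(4m)$, so $r_n\le1/(4m)$.

**Definition 1.1.** A procedure $\{H_{n+1}\}$ is *asymptotically optimal* (a.o.) for a class of priors if $\Delta_n(H_{n+1},\Pi)\to0$ for each $\Pi$ in the class. It is *uniformly a.o.* if the convergence is uniform over the class.

Korwar and Hollander (1976) obtained an a.o. procedure and its rate for $D(\alpha)$ with $\alpha(\mathbf R)$ known. Zehnwirth (1981) allowed $\alpha(\mathbf R)$ to be unknown; see also Ghosh, Lahiri and Tiwari (1989). Jung (1993) proved asymptotic optimality for unequal sample sizes given a consistent estimate of $\alpha(\mathbf R)$, and supplied one when $2\le k_i\le K$ and $\alpha$ has a finite fourth moment. These results use the linearity of the Dirichlet Bayes rule, which leaves one number to be estimated besides $G$. Franssen and van der Vaart (2022) estimate the parameters of a Pitman–Yor prior from a single sample. In $\mathcal S$ the Bayes rule is nonlinear and the law of $w$ is an infinite-dimensional unknown. We know of no earlier regret bound for this class.

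Let $N$ be the number of $i\le n$ with $k_i>m$. The letters $c,C,m_0$ denote positive absolute constants, and $c,C$ may change from line to line. We prove

$$\frac cm\min\Big\{1,\frac{e^{cm^{1/3}}}{n}\Big\}\le r_n\le\frac CN\exp\big(Cm^{1/6}\sqrt{\log N}\big), \tag{1.3}$$

the lower bound for $m\ge m_0$ (Theorem 4.4) and the upper bound for $N\ge1$ (Theorem 3.4). Theorem 4.3 extends Jung's conclusion to all of $\mathcal S$, uniformly, for every unbounded sequence of sizes, and shows that no bounded sequence permits this. For bounded sizes with $\limsup k_i\ge2$, it recovers his conclusion uniformly in $\alpha$ and without moment conditions. Section 5 treats components of equal size.

The exponent $1/3$ is familiar from the study of sample profiles (Acharya, Das and Orlitsky, 2012; Acharya et al., 2013; Han and Shiragur, 2020). From that work we take Poissonization, the grouping of atoms into cells, and the use of quadratically spaced weights in lower bounds. Here we must also approximate all *mixtures* of profile laws, to very high accuracy. Other borrowed ideas are credited where they are used.

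## 2. The procedure $H_{n+1}$ and its regret

We use the same letter for a measure and its distribution function, and write $1_x$ for the distribution function of $\delta_x$.

A sample from (1.1) can be drawn as follows. Given $w$, each observation independently selects an index $j$ with probability $w_j$. Observations selecting the same $j\ge1$ form a block, and those selecting $0$ form singleton blocks. This gives an exchangeable *latent partition* $\sigma$, whose blocks then receive independent values from $G$. Let $\mathcal Q_s$ be the set of all possible laws of $\sigma$ for samples of size $s$.

Let $\sigma$ be a partition of $\{1,\dots,m+1\}$ and let $x\in\mathbf R^m$. Call them compatible if $x_i=x_j$ whenever $i,j\le m$ share a block. Let $A(\sigma,x)$ be the set of $j\le m$ that are least in their block but satisfy $x_j\in\{x_1,\dots,x_{j-1}\}$. With $g(z)=G(\{z\})$, put

$$a(\sigma,x)=1\{\sigma,x\text{ compatible}\}\prod_{j\in A(\sigma,x)}g(x_j).$$

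Define a finite measure $\mu$ on $\mathbf R^m$ successively. Given $x_1,\dots,x_{j-1}$, the coordinate $x_j$ carries counting measure on the set of these values and the measure $G$ off that set. Given $\sigma$, the first $m$ observations have $\mu$-density $a(\sigma,\cdot)$.

Since $\tilde F$ is the predictive distribution of one more observation,

$$\tilde F(x)=\sum_\sigma\pi(\sigma\mid x)\,y_\sigma,\qquad \pi(\sigma\mid x)\propto q(\sigma)a(\sigma,x). \tag{2.1}$$

Here $q\in\mathcal Q_{m+1}$ is the true partition law, $y_\sigma=1_{x_j}$ if $m+1$ shares a block with some $j\le m$, and $y_\sigma=G$ otherwise.

Suppose $N\ge2m$, and put $b=\lfloor N/(2m)\rfloor$. Take the first observations of $mb$ of the $N$ larger components and divide them into $m$ batches of size $b$. They are i.i.d. from $G$. Let $\hat g_j(z)$ be the proportion of batch $j$ equal to $z$, and let $\hat G$ be the empirical distribution of the first batch.

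Define $\hat a$ by replacing $g(x_j)$ with $\hat g_j(x_j)$ in $a$. For $q'\in\mathcal Q_{m+1}$, let $h_{q'}$ be the rule (2.1) computed from $q',\hat a,\hat G$, and let $\hat\pi$ be its weights. If $q'\hat a$ vanishes for all $\sigma$, let $\hat\pi$ be concentrated on the partition into singletons.

**Lemma 2.1.** $E\|h_{q'}-\tilde F\|^2\le64\|q-q'\|_1+33m^2/b$.

**Proof.** Fix $x$, and regard $u=qa$ and $\hat u=q'\hat a$ as vectors indexed by $\sigma$. The Cauchy–Schwarz inequality, followed by the usual bound for the distance between normalized vectors, gives

$$\|\hat\pi-\pi\|_1\le2\|\sqrt{\hat\pi}-\sqrt\pi\|_2\le4\|\sqrt{\hat u}-\sqrt u\|_2\big/\|\sqrt u\|_2.$$

The outer inequality also holds if $\hat u=0$. The sample has $\mu$-density $\|\sqrt u\|_2^2$, so

$$E\|\hat\pi-\pi\|_1^2\le32\|q-q'\|_1+32\sum_\sigma q'(\sigma)\int E(\sqrt{\hat a}-\sqrt a)^2\,d\mu. \tag{2.2}$$

If $a(\sigma,x)=0$, then $\hat a(\sigma,x)=0$ almost surely. Otherwise the variables $Y_j=\hat g_j(x_j)/g(x_j)$, $j\in A(\sigma,x)$, are independent with mean one, and

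$$0\le1-E\sqrt{Y_j}=\tfrac12E(\sqrt{Y_j}-1)^2\le\tfrac12\operatorname{Var}Y_j\le\frac1{2bg(x_j)}.$$

Hence

$$E(\sqrt{\hat a}-\sqrt a)^2=2a\Big(1-\prod_jE\sqrt{Y_j}\Big)\le\frac ab\sum_{j\in A(\sigma,x)}\frac1{g(x_j)}.$$

If $j$ is least in its block, then $X_j$ is a fresh draw from $G$. The conditional mean of $1\{j\in A\}/g(X_j)$ given the earlier values is therefore at most $j-1$. So each integral in (2.2) is at most $m^2/(2b)$. The lemma follows from $\|h_{q'}-\tilde F\|\le\|\hat G-G\|+\|\hat\pi-\pi\|_1$ and $E\|\hat G-G\|^2\le1/(4b)$. ∎

Let $\mathcal N\subset\mathcal Q_{m+1}$ be a finite $\varepsilon$-net in $\ell^1$. There remain $N_1\ge N/2$ unused larger components. For the $t$-th of these, let $x^t$ consist of its first $m$ observations, and let $y^t=1_z$, where $z$ is its next observation. Define

$$f_t=\sum_{q'\in\mathcal N}\omega_t(q')h_{q'},\qquad \omega_t(q')\propto\exp\Big(-\frac12\sum_{s<t}\|y^s-h_{q'}(x^s)\|^2\Big),$$

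$$H_{n+1}=\frac1{N_1}\sum_{t=1}^{N_1}f_t(\underline X_{n+1}). \tag{2.3}$$

This is the progressive mixture rule of Catoni and Yang; see Juditsky, Rigollet and Tsybakov (2008).

**Theorem 2.2.** If $N\ge2m$, then for every $\Pi\in\mathcal S$,

$$\Delta_n(H_{n+1},\Pi)\le64\varepsilon+\frac{132m^3+4\log|\mathcal N|}{N}.$$

**Proof.** The function $e^{-\|v\|^2/2}$ is concave on the unit ball. Thus

$$e^{-\|y^t-f_t(x^t)\|^2/2}\ge\sum_{q'}\omega_t(q')e^{-\|y^t-h_{q'}(x^t)\|^2/2}.$$

The product of the right sides over $t$ telescopes. Consequently, for each $q'\in\mathcal N$,

$$\sum_t\|y^t-f_t(x^t)\|^2\le\sum_t\|y^t-h_{q'}(x^t)\|^2+2\log|\mathcal N|.$$

Since $E[y^t\mid x^t]=\tilde F(x^t)$, any rule $f$ independent of $(x^t,y^t)$ satisfies

$$E\|y^t-f(x^t)\|^2=E\|y^t-\tilde F(x^t)\|^2+E\|f-\tilde F\|^2.$$

Taking expectations and using convexity, we obtain

$$\Delta_n(H_{n+1},\Pi)\le E\|h_{q'}-\tilde F\|^2+2N_1^{-1}\log|\mathcal N|.$$

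Choose $q'$ within $\varepsilon$ of $q$ and apply Lemma 2.1 with $b\ge N/(4m)$. ∎

## 3. A small net of partition laws

Fix $0<p\le1/2$, and let $\Omega$ be countable. Say that a family in $\ell^1(\Omega)$ has *$p$-size at most $\Gamma$* if there are countably many $e_\nu\in\ell^1(\Omega)$ with $\sum\|e_\nu\|_1^p\le\Gamma$ such that every member of the family is $\sum c_\nu e_\nu$ for some $|c_\nu|\le1$.

Such bounds add under unions and multiply under tensor products. A linear map of norm $B$ multiplies the bound by $B^p$. The set of sums $\sum c_\nu e_\nu$ is convex and compact, so taking mixtures does not increase the bound.

If $\operatorname{part}(d)$ is the number of integer partitions of $d$, Euler's product gives

$$\sum_{d\ge0}\operatorname{part}(d)e^{-pd/2}=\prod_{r\ge1}(1-e^{-pr/2})^{-1}\le e^{\pi^2/(3p)}. \tag{3.1}$$

Put

$$J=\lceil m^{1/3}\rceil,\qquad \beta(x)=\min(x^2,x^4),\qquad \beta_j=\beta(j/J),\qquad b_j=J^2\beta_j.$$

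Call a Poisson mean *light* if it is at most $b_1=J^{-2}$. The other means lie in the *cells* $(b_j,b_{j+1}]$, $j\ge1$. Since $b_{j+1}/b_j\le(1+1/j)^4\le1+15/j$, we have

$$\frac{(b_{j+1}-b_j)^2}{b_j}\le225\eta_j,\qquad\text{where }\eta_j=\min(1,j^2/J^2)\text{ satisfies }\eta_j^2\le\beta_j. \tag{3.2}$$

**Lemma 3.1.** Consider independent Poisson counts with light means of total at most $m$, together with an independent finite number of further counts equal to one. Let $\phi_r$ be the number of counts equal to $r\ge1$. The possible laws of $(\phi_r)$, restricted to $\{\phi_1,\phi_2\le m\}$, have $p$-size at most $(m+1)^2e^{C/p}$.

**Proof.** Let $\lambda_a$ be the means. For $r\ge3$,

$$\sum_aP(\text{count }a=r)\le\sum_a\frac{\lambda_a^r}{r!}\le\frac{mJ^{-2(r-1)}}{r!}\le\frac1{r!}\le e^{-r/2}.$$

A union bound over the distinct indices that produce these counts shows that each value of $(\phi_r)$ has probability at most $\prod_{r\ge3}e^{-r\phi_r/2}$. Take as $e_\nu$ the point masses multiplied by these bounds, and use (3.1). ∎

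**Lemma 3.2.** Consider $s\ge1$ independent Poisson counts with arbitrary means in cell $j$, listed in uniformly random order. Their possible laws have $p$-size at most $s\exp(C/p+Cs\beta_j)$.

**Proof.** We expand the permutation mixture by polynomial degree, as in Han and Niles-Weed (2024). Divide the cell into $s$ equal intervals, and let $\lambda$ be the midpoint nearest to the average of the means $\lambda_1,\dots,\lambda_s$. There are $s$ possible values of $\lambda$, so it suffices to treat one of them. Put $\theta_a=(\lambda_a-\lambda)/\sqrt\lambda$. By (3.2),

$$\theta_a^2\le225\eta_j,\qquad\Big(\sum_a\theta_a\Big)^2\le225. \tag{3.3}$$

Let $c_r$ be the orthonormal Charlier polynomials of $\mathrm{Poi}(\lambda)$. Their generating function is

$$\frac{d\,\mathrm{Poi}(\lambda_a)}{d\,\mathrm{Poi}(\lambda)}=\sum_{r\ge0}\frac{\theta_a^r}{\sqrt{r!}}\,c_r.$$

Let $\rho=\mathrm{Poi}(\lambda)^{\otimes s}$. By the multinomial theorem, the degree $d$ parts of the product densities belonging to $\theta$ and $\theta'$ have inner product $\langle\theta,\theta'\rangle^d/d!$ in $L^2(\rho)$. Average over permutations. The degree $d$ part $\ell_d$ of the resulting density satisfies

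$$\|\ell_d\|_{L^2(\rho)}^2=\frac{EY^d}{d!}\le e^{-d}Ee^{e|Y|},\qquad Y=\sum_a\theta_a\theta_{\pi(a)},$$

where $\pi$ is a uniform random permutation. Moreover, $\ell_d$ lies in the space $V_d$ of symmetric functions in the span of the products $\prod_ac_{r_a}(x_a)$ with $\sum r_a=d$. This space does not depend on $\theta$, and its dimension is at most $\operatorname{part}(d)$.

By (3.3), $EY=(\sum\theta_a)^2/s\in[0,225]$, and a transposition changes $Y$ by at most $900\eta_j$. The martingale obtained by revealing $\pi(1),\pi(2),\dots$ therefore has increments bounded by $900\eta_j$. The Azuma–Hoeffding bound gives $Ee^{e|Y|}\le C\exp(Cs\eta_j^2)$. Thus

$$\|\ell_d\|_{L^2(\rho)}\le Be^{-d/2},\qquad B=C\exp(Cs\beta_j).$$

Take as $e_\nu$ the signed measures $Be^{-d/2}v\,d\rho$, where $v$ runs through an orthonormal basis of $V_d$ and $d\ge0$. Each has $\ell^1$ norm at most $Be^{-d/2}$, and all expansion coefficients have modulus at most one. Now apply (3.1). ∎

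**Lemma 3.3.** For $0<\varepsilon\le1$ and $0<p\le1/2$, the set $\mathcal Q_m$ contains a $4\varepsilon$-net $\mathcal N$ with

$$\log|\mathcal N|\le\exp(Cm^{1/3}/p)\,\varepsilon^{-2p}\log(5/\varepsilon).$$

**Proof.** First let $w$ be nonrandom. Take independent Poisson counts with means $mw_a$, $a\ge1$, and $\mathrm{Poi}(mw_0)$ further counts equal to one. Given that the total is $m$, the nonzero counts are distributed as the block sizes of $\sigma$. This event has probability $e^{-m}m^m/m!\ge1/(e\sqrt m)$.

Let $s_j$ be the number of means in cell $j$. Since $\sum s_jb_j\le m\le J^3$,

$$\sum_js_j\beta_j\le J. \tag{3.4}$$

As $\beta_j\ge1$ for $j\ge J$, at most $2J$ cells are occupied.

Fix $(s_j)$. The law of $\sigma$ is obtained from the product of the measures in Lemmas 3.1 and 3.2 in three steps: retain the outcomes with total $m$, divide by $e^{-m}m^m/m!$, and choose a uniform set partition with the given block sizes. This is a linear map of norm at most $e\sqrt m$ that does not otherwise depend on $w$. By (3.4), these laws have $p$-size at most $e^{CJ/p}\prod_j(s_j+1)$.

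Summing over the sequences satisfying (3.4),

$$\sum_{(s_j)}\prod_j(s_j+1)\le e^J\prod_{j\ge1}\sum_{s\ge0}(s+1)e^{-s\beta_j}=e^J\prod_{j\ge1}(1-e^{-\beta_j})^{-2}\le e^{CJ}.$$

The last step holds because $-\log(1-e^{-\beta(x)})$ is decreasing and integrable on $(0,\infty)$. Mixing over $w$, we conclude that $\mathcal Q_m$ has $p$-size at most $\Gamma=\exp(Cm^{1/3}/p)$.

We finish with Stechkin's truncation argument. Put $\tau=(\varepsilon/\Gamma)^{1/(1-p)}$. The $e_\nu$ of norm at most $\tau$ have total norm at most $\Gamma\tau^{1-p}=\varepsilon$. The number of the others is

$$D\le\Gamma\tau^{-p}\le\Gamma^2\varepsilon^{-2p}.$$

So every member of $\mathcal Q_m$ is within $\varepsilon$ of the ball of radius $2$ in a fixed space of dimension at most $D$. That ball is covered by at most $(5/\varepsilon)^D$ balls of radius $\varepsilon$. Double their radii, and choose one member of $\mathcal Q_m$ from each enlarged ball that meets it. ∎

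**Theorem 3.4.** For arbitrary sample sizes with $N\ge1$, there is an estimate $H_{n+1}$ such that

$$\sup_{\Pi\in\mathcal S}\Delta_n(H_{n+1},\Pi)\le\frac CN\exp\big(Cm^{1/6}\sqrt{\log N}\big). \tag{3.5}$$

Consequently, for all $N\ge0$, there is an estimate such that

$$\sup_{\Pi\in\mathcal S}\Delta_n(H_{n+1},\Pi)\le\frac C{m+\log^3(N+1)}. \tag{3.6}$$

**Proof.** Let $L=\log N$. If $L<4m^{1/3}$, the right side of (3.5) exceeds one for $C\ge2$, and any distribution function will do. Otherwise $N\ge2m$. Apply Lemma 3.3 to $\mathcal Q_{m+1}$ with $\varepsilon=1/N$ and $p=m^{1/6}/\sqrt L\le1/2$. Both $\log|\mathcal N|$ and $m^3$ are at most $C\exp(Cm^{1/6}\sqrt L)$, so Theorem 2.2 gives (3.5).

For a sufficiently large absolute constant $C_1$, the right side of (3.5) is at most $CN^{-1/2}$ when $L\ge C_1m^{1/3}$. This implies (3.6) in that range. In the remaining cases, including $N=0$, we have $\log^3(N+1)\le Cm$, and the empirical distribution function satisfies (3.6). ∎

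## 4. Asymptotic optimality and its limits

**Lemma 4.1.** If $N'\ge1$ past components have size at least two, there is an estimate whose regret is at most $C/\sqrt{N'}$ for every Dirichlet process prior.

**Proof.** Let $\hat F$ be the empirical distribution of the present sample. The rule $aG+(1-a)\hat F$ has risk

$$\rho(a)=a^2(V-A)+(1-a)^2A/m,$$

where $V=\int G(1-G)\,dW$ and $A=\frac12E\|1_{X_1}-1_{X_2}\|^2$ for two observations from one component. For a Dirichlet process the Bayes rule has this form with $a\in[0,1]$ (Ferguson, 1973).

Estimate $G$ and $A$ by the corresponding averages over the $N'$ components, and put $\hat V=\int\hat G(1-\hat G)\,dW$. Each of $\|\hat G-G\|$, $|\hat A-A|$ and $|\hat V-V|$ has mean at most $C/\sqrt{N'}$. If $\hat a$ minimizes the estimated $\rho$ over $[0,1]$, then

$$\rho(\hat a)\le\min\rho+2|\hat V-V|+4|\hat A-A|.$$

Replacing $G$ by $\hat G$ in the rule changes the loss by at most $2\|\hat G-G\|$. ∎

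For the lower bounds, fix an interval of $W$-measure at least $1/2$, and a continuous $G$ equal to $1/2$ on it. Then $V=\int G(1-G)\,dW\ge1/8$. Put $\xi_z=1_z-G$. For $Z\sim G$ we have $E\xi_Z=0$ and $E\|\xi_Z\|^2=V$. In (1.1), $F=G+\sum_{j\ge1}w_j\xi_{Z_j}$.

The next lemma is a version of the moment obstruction for binomial components noted by Robbins (1956).

**Lemma 4.2.** If $K=\limsup k_i<\infty$, no procedure is a.o. for $\mathcal S$.

**Proof.** Let $\ell$ be the Legendre polynomial of degree $K+1$ shifted to $[0,1]$, so that $|\ell|\le1$. Let $\Pi_\pm$ be the law of $U\delta_Z+(1-U)G$, where $U$ has density $1\pm\ell/2$. The first $K$ moments of $U$ agree under the two priors, and the next moments differ. Samples of size at most $K$ thus have the same law under both. For any larger sample, the two laws are within a factor $3$ of each other.

Consider a sample of size $K$ whose observations are all equal, an event of positive probability. The Bayes estimate is $G+\kappa\xi_{X_1}$, where $\kappa=EU^{K+1}/EU^K$ if $K\ge2$ and $\kappa=EU^2$ if $K=1$. Hence $\gamma=E\|\tilde F_+-\tilde F_-\|^2>0$.

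Only a finite number $h$ of the $k_i$ exceed $K$. At each of the infinitely many stages with $m=K$, (1.2) gives

$$\Delta_n(H,\Pi_+)+\Delta_n(H,\Pi_-)\ge3^{-h}\gamma/2.$$

So the two regrets cannot both tend to zero. ∎

**Theorem 4.3.** Let $K=\limsup k_i$.

(i) A procedure a.o. for $\mathcal S$ exists if and only if $K=\infty$. In that case the procedure of (3.6) is uniformly a.o. for $\mathcal S$.

(ii) If $2\le K<\infty$, there is a procedure, depending on $K$, that is uniformly a.o. for the Dirichlet processes and whose regret tends to zero uniformly over $\mathcal S$ along the stages with $k_{n+1}<K$.

**Proof.** Suppose $K=\infty$ and fix $M$. For all large $n$, at least $M$ past components have size exceeding $M$. Then either $m>M$ or $N\ge M$. Thus (3.6) tends to zero, and Lemma 4.2 completes (i).

For (ii), use (3.6) at the stages with $m<K$, along which $N\to\infty$. Use Lemma 4.1 at the other stages, along which $N'\to\infty$. ∎

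**Theorem 4.4.** For $n\ge1$, $m\ge m_0$ and arbitrary past sample sizes,

$$r_n\ge\frac cm\min\Big\{1,\frac{e^{cm^{1/3}}}n\Big\}.$$

**Proof.** We construct priors under which several small atoms identify the weight of one large atom, but only to a statistician who knows the prior. Put

$$A=64,\qquad \eta=2^{-13},\qquad \gamma=\frac1{8\sqrt m},\qquad d=\lfloor(\eta m/A^2)^{1/3}\rfloor.$$

For $m\ge m_0$ we have $d\ge cm^{1/3}$. A Hamming ball of radius $d/4$ contains a fraction at most $e^{-d/8}$ of $\{0,1\}^d$. Greedy selection therefore gives a set $\mathcal C\subset\{0,1\}^d$ of at least $e^{d/8}$ words with mutual distances exceeding $d/4$. Let $\delta=\min\{1,|\mathcal C|/(2n)\}$.

For $\tau\in\{-1,1\}^{\mathcal C}$, define $\Pi_\tau$ as follows. With probability $1-\delta$, let $P=G$. Otherwise choose a *type* $v$ uniformly from $\mathcal C$ and set

$$w_j=v_jA^2j^2/m\quad(1\le j\le d),\qquad w_{d+1}=\tfrac12+\tau_v\gamma,$$

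with the remaining mass assigned to $w_0$. Then $\sum_{j=1}^dw_j\le\eta$, $w_{d+1}\ge3/8$ and $w_0\ge1/4$.

*The risk of an arbitrary procedure.* Draw $\tau$ uniformly. With probability at least $\delta/2$, the present component has a type $v$ that no past component has. On this event, condition on all types, the past samples, the signs $\tau_u$ for $u\ne v$, and the present locations $Z_j$. The sign $\tau_v$ remains uniform.

The two candidates $P_\pm$ satisfy $F_+-F_-=2\gamma\xi_{Z_{d+1}}$ and $\chi^2(P_+,P_-)\le32\gamma^2=1/(2m)$. By Pinsker's inequality, their $m$-fold products have total variation distance at most $1/2$. Since

$$\|H-F_+\|^2+\|H-F_-\|^2\ge2\gamma^2\|\xi_{Z_{d+1}}\|^2,$$

the conditional risk is at least $\gamma^2\|\xi_{Z_{d+1}}\|^2/2$. The risk of any $H$, averaged over $\tau$, is thus at least

$$\delta V\gamma^2/4. \tag{4.1}$$

*The Bayes risk.* Now let $\tau$ be known. For $j\le d$, put $u_j=1$ if some observed value has multiplicity in

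$$I_j=\big(A^2(j-\tfrac12)^2,\;A^2(j+\tfrac12)^2\big),$$

and put $u_j=0$ otherwise. Let $\hat v$ be a word of $\mathcal C$ nearest to $u$. Use the estimate $G+\sum_x\hat w(x)\xi_x$, summed over the distinct observed values. For a value of multiplicity $M$, the weight $\hat w(x)$ is $0$ if $M=1$, is $M/m$ if $2\le M\le m/4$, and is $\frac12+\tau_{\hat v}\gamma$ if $M>m/4$.

This estimate is exact when $P=G$. Given a type $v$, let $M_j$ be the count of $Z_j$, and let $\hat w_j$ be its estimated weight, taken as zero if $M_j=0$. The counts are independent of the locations, so the conditional risk is $V\sum_{j=1}^{d+1}E(\hat w_j-w_j)^2$.

By Hoeffding's inequality, the event

$$\mathcal E=\{M_1+\dots+M_d\le m/4<M_{d+1}\}$$

fails with probability at most $2e^{-m/32}$. The sum of squared errors never exceeds $10$. On $\mathcal E$, for $j\le d$,

$$(\hat w_j-w_j)^2\le2(M_j/m-w_j)^2+2m^{-2}1\{M_j=1\},$$

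and the right side has mean at most $4w_j/m$. Also $(\hat w_{d+1}-w_{d+1})^2\le4\gamma^21\{\hat v\ne v\}$ on $\mathcal E$.

All the intervals $I_j$ lie in $(1,m/4]$. If $v_j=1$, Chebyshev's inequality gives $P(M_j\notin I_j)\le2/A^2$. On $\mathcal E$, each such miss makes at most two coordinates of $u$ differ from $v$, and there are no other errors. Thus $\hat v\ne v$ requires more than $d/16$ misses, which has probability at most $32/A^2$ by Markov's inequality. Therefore, for $m\ge m_0$,

$$R^m(\Pi_\tau)\le\delta V\Big(\frac{4\eta}m+\frac{128\gamma^2}{A^2}+20e^{-m/32}\Big)\le\delta V\gamma^2/8.$$

Subtracting this from (4.1) gives $r_n\ge\delta/(4096m)$, which proves the theorem. ∎

**Corollary 4.5.** Consider sample sizes with $k_1,\dots,k_n>m$.

(i) For $n\ge2$, the supremum of $r_n$ over all such $(k_1,\dots,k_n,m)$ lies between $c(\log n)^{-3}$ and $C(\log n)^{-3}$.

(ii) If $m_0\le m=o(\log^3n)$, then $r_n=n^{-1+o(1)}$.

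**Proof.** Here $N=n$. For (i), use (3.6), and apply Theorem 4.4 with $m=\lceil C_2\log^3n\rceil$ for a large absolute constant $C_2$. Part (ii) follows from (1.3). ∎

## 5. The case of identical components

Theorem 3.4 uses only past samples larger than the present one. To cover equal sizes, we show that discarding one observation costs little. The method is sample amplification in the sense of Axelrod et al. (2020), who also suggested guiding the amplification by Good–Turing estimates.

Let $X$ be a sample of size $m\ge2$ from $P\sim\Pi\in\mathcal S$, and let $X^+=(X,X_{m+1})$ include one more observation. Choose $I$ uniformly from $\{1,\dots,m\}$. If the value $X_I$ is repeated in $X$, put $Y=(X,X_I)$. Otherwise put $Y=(X,Z)$, with an independent $Z\sim G$.

**Lemma 5.1.** Suppose $f(F,y)\in[0,1]$ is symmetric in the coordinates of $y$ and is $\sqrt m$-Lipschitz in $F$ for the norm $\|\cdot\|$. Then

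$$|Ef(F,Y)-Ef(F,X^+)|\le C/\sqrt m.$$

**Proof.** Let $S(x)$ be the number of values occurring exactly once in $x$. Write $\approx$ for equality up to $C/\sqrt m$. It suffices to prove

$$E\big[1\{X_I\text{ repeated}\}f(F,(X,X_I))\big]\approx E\Big[\Big(1-\frac{S(X^+)}{m+1}\Big)f(F,X^+)\Big], \tag{5.1}$$

$$E\Big[\frac{S(X)}mf(F,(X,Z))\Big]\approx E\Big[\frac{S(X^+)}{m+1}f(F,X^+)\Big]. \tag{5.2}$$

For (5.1), condition on $P$. Let $p_x$ be the mass of an atom $x$ of $P$, let $M_x$ be its count in $X^+$, and let $M'_x$ be its count in $X$. The left side equals

$$\sum_x\frac1{mp_x}E\big[1\{X_{m+1}=x\}(M_x-1)1\{M_x\ge3\}f(F,X^+)\big].$$

By symmetry this is $E[\Lambda f(F,X^+)]$, where

$$\Lambda=\sum_x\frac{\psi(M_x)}{m(m+1)p_x},\qquad\psi(r)=r(r-1)1\{r\ge3\}.$$

Taking $f=1$ shows that $E\Lambda=1-ES(X)/m$.

Since $(\psi(r+1)-\psi(r))^2\le18r(r-1)$, the Efron–Stein inequality gives

$$\operatorname{Var}\psi(M_x)\le18(m+1)p_x\,E[M_x'(M_x'-1)]\le18(m+1)m^2p_x^3.$$

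Nondecreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Hence $\operatorname{Var}\Lambda\le18/(m+1)$. Efron–Stein also gives $\operatorname{Var}S(X)\le2m$, and $|S(X^+)-S(X)|\le1$. It follows that $E|\Lambda-1+S(X^+)/(m+1)|\le C/\sqrt m$, proving (5.1).

For (5.2), we no longer condition on $P$. Let $T$ be the number of singleton blocks in the latent partition of $X$. Call $j\ge1$ *unused* if no observation of $X$ selected it, and put

$$U=w_0+\sum_{j\text{ unused}}w_j,\qquad h(F,z)=f(F,(X,z))\frac{S(X,z)}{T+1}.$$

An unrepeated value always forms a latent singleton, so $0\le h\le1$. By exchangeability, the right side of (5.2) equals

$$E\big[1\{\{m+1\}\text{ is a latent block}\}\,h(F,X_{m+1})\big]=E\Big[w_0h(F,Z)+\sum_{j\text{ unused}}w_jh(F,Z_j)\Big].$$

For unused $j$, interchanging $Z_j$ and $Z$ preserves the joint law and leaves $X$ unchanged, and it moves $F$ by at most $w_j$. The last expression therefore differs from $E[Uh(F,Z)]$ by at most

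$$\sqrt m\,E\sum_{j\ge1}w_j^2(1-w_j)^m\le m^{-1/2}.$$

We now use the Good–Turing estimate of $U$, as in Robbins (1968). Given $w$, the events that different indices are unused are negatively correlated, so $\operatorname{Var}U\le\sum_{j\ge1}w_j^2(1-w_j)^m\le1/m$. Also, given $w$, we have $\operatorname{Var}T\le2m$ and

$$0\le ET/m-EU=\sum_{j\ge1}w_j^2(1-w_j)^{m-1}\le1/m.$$

Thus $E|U-(T+1)/(m+1)|\le C/\sqrt m$, and

$$E[Uh(F,Z)]\approx E\Big[\frac{S(X,Z)}{m+1}f(F,(X,Z))\Big].$$

Since $|S(X,Z)-S(X)|\le1$, this proves (5.2). ∎

**Lemma 5.2.** For $\Pi\in\mathcal S$ and $m\ge2$,

$$R^m(\Pi)-R^{m+1}(\Pi)\le Cm^{-3/2}\log m.$$

**Proof.** Put $\rho=2\sqrt{(\log m)/m}$. Take a symmetric version of the Bayes estimate for a sample $y$ of size $m+1$. Let $H(y)$ be its projection in $L^2(W)$ onto the ball of radius $\rho$ about the empirical distribution of $y$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $P(\sup|\hat F-F|>t)\le2e^{-2mt^2}$ for the empirical distribution $\hat F$ of $X$. Apply it with $t=\rho/2\ge1/(m+1)$. With probability at least $1-2/m^2$, the function $F$ lies in the balls belonging to both $X^+$ and $Y$. When $F$ lies in the ball, projection does not increase the loss, and the loss of $H$ is at most $4\rho^2$. The loss of $H$ never exceeds one.

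The function $f(F,y)=\min\{1,\|F-H(y)\|^2/(4\rho^2)\}$ has Lipschitz constant $1/\rho\le\sqrt m$. Since $H(Y)$ is a randomized estimate based on $X$, Lemma 5.1 gives

$$\begin{aligned}R^m(\Pi)&\le4\rho^2Ef(F,Y)+2/m^2\\&\le4\rho^2Ef(F,X^+)+C\rho^2/\sqrt m+2/m^2\\&\le R^{m+1}(\Pi)+C\rho^2/\sqrt m+4/m^2.\qquad∎\end{aligned}$$

**Theorem 5.3.** Suppose $k_1,\dots,k_n\ge m\ge m_0$, as is the case for identical components of size $m\ge m_0$. Then

$$\frac cm\le r_n\le\frac1{4m}\quad\text{if }\log n\le cm^{1/3},\qquad\qquad r_n\le\frac{C\log m}{m^{3/2}}\quad\text{if }\log n\ge Cm^{1/3}.$$

**Proof.** The first assertion follows from Theorem 4.4 and the risk of the empirical distribution function. For the second, discard one present observation and apply (3.5) with sample size $m-1$ and $N=n$. For a large enough constant in the hypothesis, the resulting risk is at most

$$R^{m-1}(\Pi)+Cn^{-1/2}\le R^{m-1}(\Pi)+Cm^{-3/2}.$$

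Lemma 5.2 completes the proof. ∎

Thus, for past samples at least as large as the present one, $\exp(\Theta(m^{1/3}))$ components are necessary and sufficient to make the regret $o(1/m)$ uniformly over $\mathcal S$. We do not claim that the factor $\exp(Cm^{1/6}\sqrt{\log N})$ or the bound $m^{-3/2}\log m$ is sharp, nor that (2.3) can be computed efficiently.
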